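# Sharp Pointwise Bounds for Inference on the Rank of a Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Fang (2019) show by example that a rank test calibrated at rank $r$ can over-reject when the true rank $r_0$ is smaller. This paper asks how large the effect can be. We hold the unknown $m\times k$ matrix fixed and assume an asymptotically normal estimator whose covariance is nonsingular and consistently estimated, but otherwise arbitrary. For testing singularity of a square matrix, the least favorable limit of the Cragg–Donald statistic is exactly $\chi^2(\rho(k-r_0))$, where $\rho$ is the Radon–Hurwitz function. At most $2\log_2k+2$ degrees of freedom are therefore needed, whereas projection uses $k$. For $m\ge k$, the conventional Cragg–Donald test of full rank is pointwise valid for all such covariances if and only if $m-k+1$ is divisible by a power of two that is at least $k$. For square matrices we also bound the Chen–Fang statistic sharply, and show that the Kleibergen–Paap statistic can need $k-1$ degrees of freedom. The main tool is a Gaussian waist inequality for symmetric sets that meet every odd image of a sphere.

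## 1 Introduction

Identification conditions in econometrics often concern the rank of an unknown $m\times k$ matrix $\Pi_0$, where $m\ge k$. For a given $r<k$, they lead to the hypotheses

$$\mathrm H_0:\operatorname{rank}(\Pi_0)\le r\qquad\text{v.s.}\qquad \mathrm H_1:\operatorname{rank}(\Pi_0)>r .\tag{1}$$

Given an estimator $\hat\Pi_n$ with rate $\tau_n$ and estimated asymptotic covariance $\hat\Omega_n$, the minimum distance statistic of Cragg and Donald (1993, 1997), henceforth CD, is

$$T_n=\tau_n^2\min_{\operatorname{rank}(\Pi)\le r}\operatorname{vec}(\hat\Pi_n-\Pi)^\top\hat\Omega_n^{-1}\operatorname{vec}(\hat\Pi_n-\Pi).\tag{2}$$

Its conventional critical values come from $\chi^2((m-r)(k-r))$, the limit when $r_0\equiv\operatorname{rank}(\Pi_0)$ equals $r$. They are valid for (1) if this law stochastically dominates the limits with $r_0<r$. Chen and Fang (2019) trace a conjecture of such dominance to Cragg and Donald (1993). They give a $2\times2$ example in which it fails for the statistic of Kleibergen and Paap (2006), henceforth KP, and develop a bootstrap that adapts to $r_0$.

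That example leaves two questions. In which dimensions does dominance fail, and by how much? We answer them for the CD test of full rank ($r=k-1$), the first for all $m\ge k$ and the second for $m=k$. As in the example, $\Pi_0$ is fixed, the limit of the estimator is Gaussian, and its covariance may be any nonsingular matrix.

First, for square matrices, the supremum over covariances of the limiting tail of $T_n$ is the tail of $\chi^2(\rho(k-r_0))$, at every threshold. Here

$$\rho(p)=8a+2^b\quad\text{if } p=2^{4a+b}\times\text{an odd number},\quad a\ge0,\ 0\le b\le3,\tag{3}$$

so that $\rho(p)\le2\log_2p+2$. The distortion is not monotone in the rank deficiency, and there is no over-rejection when $k-r_0$ is odd.

Second, for rectangular matrices, dominance holds throughout the null exactly when $m-k+1$ is divisible by a power of two that is at least $k$. For arbitrary $(m,k,r)$ we do not obtain the exact least favorable law. We place it between two chi-square laws, and identify the largest mean of the limit up to an additive constant of 2.

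Third, the choice of statistic matters. For square matrices, the unstandardized statistic of Chen and Fang obeys a sharp bound with the same Radon–Hurwitz degrees of freedom. The KP statistic can approach $\chi^2(k-1)$, even at null points where the CD test is valid for every covariance.

The lower bounds come from classical algebraic constructions. The work lies in showing that no covariance is worse. To this end we prove a waist inequality under a weaker topological hypothesis than the odd-map version of Gromov's (2003) theorem (Akopyan and Karasev, 2018, Theorem 4.2). The weaker hypothesis can be checked with the K-theory of Adams (1962).

Limits of minimum distance statistics at singular points go back to Chernoff (1954) and are studied for algebraic hypotheses by Drton (2009). Dominance for rank statistics is known under restrictions on the covariance, notably a Kronecker structure; see Cragg and Donald (1993) and Guggenberger et al. (2012). Concordet (2026) proves dominance in the positive semidefinite rank problem under isotropy or in corank one. Dufour, Renault and Zinde-Walsh (2013) and Drton and Xiao (2016) bound Wald statistics at singularities. For (2) with unrestricted covariance, the best earlier bound we know is the projection bound, which is $\chi^2(k)$ for square matrices.

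We write $\mathbf M^{m\times k}$ for the real $m\times k$ matrices, $\sigma_j(A)$ for the $j$th largest singular value, $|\cdot|$ for the Euclidean norm, and $\|A\|_\Omega^2=\operatorname{vec}(A)^\top\Omega^{-1}\operatorname{vec}(A)$. The noncentral chi-square law is $\chi^2(d,\delta^2)$, and $\le_{\rm st}$ is the first order stochastic ordering. The unit sphere of $\mathbf R^{d+1}$ is $S^d$. An *odd map* is a continuous map with $\gamma(-x)=-\gamma(x)$.

Section 2 gives examples and critical values. Section 3 states the main results, Section 4 treats the other two statistics, and Section 5 concludes. Proofs are in the appendices.

## 2 Motivating Examples and Implementation

Let $\Pi_0=\mathbf 0_{2\times2}$ and $r=1$. Suppose that, for independent standard normals $Z_i$, the limit of $\tau_n\hat\Pi_n$ is

$$\mathcal M=\begin{bmatrix}Z_1&-Z_2\\Z_2&Z_1\end{bmatrix}+\epsilon\begin{bmatrix}Z_3&Z_4\\Z_4&-Z_3\end{bmatrix}.$$

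With $R_1^2=Z_1^2+Z_2^2$ and $R_2^2=Z_3^2+Z_4^2$, we have $\det\mathcal M=R_1^2-\epsilon^2R_2^2$. The limit of $T_n$ is therefore $(R_1-\epsilon R_2)^2/(1+\epsilon^2)$, which tends to $\chi^2(2)$ as $\epsilon\downarrow0$. The noise concentrates on a plane that contains no singular matrix except zero.

Nothing of this kind can happen at $\Pi_0=\mathbf 0_{3\times3}$ with $r=2$. The determinant is now odd, so it takes each sign with probability $1/2$. The Gaussian isoperimetric inequality then bounds the squared distance to its zero set by $\chi^2(1)$, whatever the covariance. This argument is unavailable in even dimensions, where Theorem 3.1 takes its place.

Table 1 records the consequences of Theorem 3.3. Its entries are chi-square calculations and involve no simulation.

**Table 1.** The CD test of singularity of a $k\times k$ matrix at the 5% level.

| $k$ | 2–3 | 4–7 | 8–15 | 16–31 |
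|---|---|---|---|---|
| Least favorable degrees of freedom | 2 | 4 | 8 | 9 |
| Supremum of limiting null rejection rates at 3.84 | 0.15 | 0.43 | 0.87 | 0.92 |
| Smallest pointwise valid constant critical value | 5.99 | 9.49 | 15.51 | 16.92 |

For square matrices, a pointwise valid test at level $\alpha$ is obtained as follows.

**Step 1:** Compute $T_n$ in (2) with $r=k-1$.

**Step 2:** Set $d=\rho(2^{\lfloor\log_2k\rfloor})$, which equals $\max_{p\le k}\rho(p)$.

**Step 3:** Reject if $T_n$ exceeds the $1-\alpha$ quantile of $\chi^2(d)$.

No smaller constant is valid. The gap between this critical value and the conventional one is thus the exact cost of using a constant, rather than adapting to $r_0$ and the covariance as Chen and Fang do.

## 3 The Least Favorable Limits

We first express the limit of $T_n$ as a distance to a cone. We then state the waist inequality and apply it to that cone.

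### 3.1 The Asymptotic Distributions

**Assumption 3.1.** (i) $\Pi_0$ is fixed with $r_0\le r$, and $\tau_n\{\hat\Pi_n-\Pi_0\}\xrightarrow{L}\mathcal M$, where $\tau_n\uparrow\infty$ and $\operatorname{vec}(\mathcal M)\sim N(0,\Omega_0)$; (ii) $\Omega_0$ is nonsingular and $\hat\Omega_n\xrightarrow{p}\Omega_0$.

Every such pair $(\Pi_0,\Omega_0)$ is realized by the mean of i.i.d. Gaussian matrices. Let the columns of $P_2$ and $Q_2$ be orthonormal bases of the null spaces of $\Pi_0^\top$ and $\Pi_0$. Put $\mathcal G=P_2^\top\mathcal MQ_2$, and let $\Lambda$ be the covariance of $\operatorname{vec}(\mathcal G)$. The next lemma is an instance of Chernoff's theorem.

**Lemma 3.1.** *Under Assumption 3.1,*

$$T_n\xrightarrow{L}T\equiv\min_{\operatorname{rank}(R)\le r-r_0}\|\mathcal G-R\|_\Lambda^2,\tag{4}$$

*and $T$ has no atom in $(0,\infty)$.*

As $\Omega_0$ ranges over the positive definite matrices, so does $\Lambda$. Hence

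$$\pi(c,r_0)\equiv\sup_{\Omega_0}\lim_{n\to\infty}P(T_n>c),\qquad c>0,$$

depends on $\Pi_0$ only through $r_0$. This is the quantity we study.

### 3.2 A Gaussian Waist Inequality

**Theorem 3.1.** *Let $d\ge1$, and let $V\subset\mathbf R^N$ be closed with $V=-V$. Suppose that the image of every odd map $S^d\to\mathbf R^N$ meets $V$. Then, for $Z\sim N(0,I_N)$ and every $\theta\in\mathbf R^N$,*

$$\operatorname{dist}^2(\theta+Z,V)\le_{\rm st}\chi^2(d,|\theta|^2).$$

Equality holds if $V$ is a subspace of codimension $d$ and $\theta\perp V$. By the Borsuk–Ulam theorem, the hypothesis holds for the zero set of an odd map $\mathbf R^N\to\mathbf R^d$. With $\theta=0$, this recovers the Gaussian case of Theorem 4.2 of Akopyan and Karasev (2018).

The extra generality is needed here. Suppose $k$ is a power of two. The mod 2 cohomology of the projective orthogonal group (Baum and Browder, 1965) shows that an odd map $\mathbf M^{k\times k}\to\mathbf R^d$ vanishing only on singular matrices has $d\ge k$. The earlier inequality then gives only $\chi^2(k)$. For $k=64$, Theorem 3.1 gives $\chi^2(12)$.

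### 3.3 Sharp Bounds

**Definition 3.1.** Let $\ell(m,k,r)$ be the largest dimension of a subspace of $\mathbf M^{m\times k}$ whose nonzero elements all have rank above $r$. Let $\ell^*(m,k,r)$ be the largest $d$ for which there is an odd map from $S^{d-1}$ into the matrices of rank above $r$.

The unit sphere of a subspace and the Borsuk–Ulam theorem give $1\le\ell\le\ell^*\le mk$.

**Theorem 3.2.** *Let Assumption 3.1 hold, and evaluate $\ell$ and $\ell^*$ at $(m-r_0,k-r_0,r-r_0)$. Then, for all $c>0$,*

$$P(\chi^2(\ell)>c)\le\pi(c,r_0)\le P(\chi^2(\ell^*)>c).\tag{5}$$

*Moreover, $\ell\le\sup_{\Omega_0}E[T]\le\ell+2$.*

For tests of singularity the two sides of (5) coincide.

**Theorem 3.3.** *Let Assumption 3.1 hold with $m=k$ and $r=k-1$. Then, for all $r_0\le k-1$ and $c>0$,*

$$\pi(c,r_0)=P\big(\chi^2(\rho(k-r_0))>c\big).$$

Our next result decides the dominance conjecture for the CD test of full rank in every dimension.

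**Theorem 3.4.** *Let Assumption 3.1 hold with $r=k-1$, and put $q=m-k+1$.*

*(i) If $q$ is divisible by a power of two that is at least $k$, then $\pi(c,r_0)\le P(\chi^2(q)>c)$ for all $r_0\le r$ and $c>0$.*

*(ii) Otherwise, there is an $r_0<r$ such that $\pi(c,r_0)\ge P(\chi^2(q+1)>c)$ for all $c>0$.*

The conventional test is therefore pointwise valid at every level or at none. With two columns it is valid exactly when $m$ is odd. With three columns it is valid exactly when $m=6,10,14,\ldots$. In a model that restricts $\Omega_0$, the upper bounds continue to hold but need not be sharp.

**Remark 3.1.** Under the local perturbations considered by Chen and Fang, the limit $\mathcal M$ becomes $\mathcal M+\Delta$ for a fixed $\Delta$. The same proofs, with $\theta\neq0$ in Theorem 3.1, bound the limit of $T_n$ by $\chi^2(\ell^*,\|P_2^\top\Delta Q_2\|_\Lambda^2)$. This bound grows with the drift. We do not claim that the critical values of Section 2 are valid uniformly over the null.

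## 4 Comparisons with Other Rank Statistics

In this section $m=k$ and $r=k-1$. The Chen–Fang statistic is $\tau_n^2\sigma_k^2(\hat\Pi_n)$. By their Theorem 3.1, it converges in law to $\sigma_p^2(\mathcal G)$ with $p=k-r_0$, even if $\Omega_0$ is singular.

**Proposition 4.1.** *Let $\mathcal G$ be any centered Gaussian $p\times p$ matrix, and let $\omega^2=\max_{|u|=|v|=1}\operatorname{Var}(u^\top\mathcal Gv)$. Then*

$$\sigma_p^2(\mathcal G)\le_{\rm st}\omega^2\chi^2(\rho(p)).$$

*For every $p$, equality in law holds for some $\mathcal G$ with $\omega=1$.*

To interpret $\omega$, consider the matrices $\Pi_0+P_2RQ_2^\top$ of rank exactly $k-1$, keeping $\Omega_0$ fixed. The largest limit of the statistic at these matrices is $\omega^2\chi^2(1)$. Passing to rank $r_0$ can raise the degrees of freedom from 1 to $\rho(k-r_0)$, and no further.

The KP statistic behaves differently. Under Assumption 3.1 with $\Pi_0=0$, its limit is

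$$K=\frac{\sigma_k^2(\mathcal M)}{(v\otimes u)^\top\Omega_0(v\otimes u)},$$

where $u$ and $v$ are the left and right singular vectors for $\sigma_k(\mathcal M)$. The example of Chen and Fang concerns this law with $k=2$.

**Proposition 4.2.** *For $k\ge2$ and $c>0$, the supremum of $P(K>c)$ over nonsingular $\Omega_0$ is at least $P(\chi^2(k-1)>c)$.*

At $\Pi_0=0$, the worst limiting rejection rate of the KP test thus tends to one as $k$ grows. This includes odd $k$, for which the CD test is valid at $\Pi_0=0$ under every nonsingular covariance.

**Remark 4.1.** Chen and Fang ask whether their test has nontrivial power against all local alternatives. The extremal matrices of Proposition 4.1 show that it need not.

Let $k$ be even, and let $\mathcal M$ attain equality with $\omega=1$. Take $\tau_n\hat\Pi_n\overset d=\mathcal M+\Delta$, with bootstrap draws from the law of $\mathcal M$. Their thresholded rank estimator is zero with probability tending to one. The critical value $c$ of their analytic test is then the $1-\alpha$ quantile of $\chi^2(\rho(k))$.

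Now let $\Delta=\operatorname{diag}(t,\ldots,t,\eta)$. As $t\to\infty$, their Proposition 3.1(ii) gives $\sigma_k^2(\mathcal M+\Delta)\to(\mathcal M_{kk}+\eta)^2$. Since $\operatorname{Var}(\mathcal M_{kk})\le1$ and $\rho(k)\ge2$, we have $P(\mathcal M_{kk}^2\ge c)<\alpha$. The local power is therefore below $\alpha$ for small $\eta\ne0$ and large $t$.

## 5 Conclusion

At a fixed null matrix, and with unrestricted Gaussian covariance, we have found the exact worst case of the CD test of singularity. We have also found all dimensions in which the conventional CD test of full rank is pointwise valid. For general $(m,k,r)$, Theorem 3.2 gives the exact answer whenever $\ell=\ell^*$. We do not know whether $\chi^2(\ell)$ is always the least favorable law.

## References

Adams, J. F. (1962). Vector fields on spheres. *Annals of Mathematics* 75, 603–632.

Adams, J. F., Lax, P. D. and Phillips, R. S. (1965). On matrices whose real linear combinations are nonsingular. *Proceedings of the AMS* 16, 318–322.

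Akopyan, A. and Karasev, R. (2018). Gromov's waist of non-radial Gaussian measures and radial non-Gaussian measures. arXiv:1808.07350.

Ambrosio, L. and Soner, H. M. (1996). Level set approach to mean curvature flow in arbitrary codimension. *Journal of Differential Geometry* 43, 693–737.

Baum, P. F. and Browder, W. (1965). The cohomology of quotients of classical groups. *Topology* 3, 305–336.

Borell, C. (2003). The Ehrhard inequality. *Comptes Rendus Mathématique* 337, 663–666.

Chen, Q. and Fang, Z. (2019). Improved inference on the rank of a matrix. *Quantitative Economics* 10, 1787–1824. arXiv:1812.02337.

Chernoff, H. (1954). On the distribution of the likelihood ratio. *Annals of Mathematical Statistics* 25, 573–578.

Concordet, D. (2026). Nonstandard likelihood-ratio limits under semidefinite rank constraints. arXiv:2607.13761.

Cragg, J. G. and Donald, S. G. (1993). Testing identifiability and specification in instrumental variable models. *Econometric Theory* 9, 222–240.

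Cragg, J. G. and Donald, S. G. (1997). Inferring the rank of a matrix. *Journal of Econometrics* 76, 223–250.

Drton, M. (2009). Likelihood ratio tests and singularities. *Annals of Statistics* 37, 979–1012.

Drton, M. and Xiao, H. (2016). Wald tests of singular hypotheses. *Bernoulli* 22, 38–59.

Dufour, J.-M., Renault, E. and Zinde-Walsh, V. (2013). Wald tests when restrictions are locally singular. arXiv:1312.0569.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbf R^n$. *Lecture Notes in Mathematics* 1317, 84–106.

Gromov, M. (2003). Isoperimetry of waists and concentration of maps. *Geometric and Functional Analysis* 13, 178–215.

Guggenberger, P., Kleibergen, F., Mavroeidis, S. and Chen, L. (2012). On the asymptotic sizes of subset Anderson–Rubin and Lagrange multiplier tests in linear instrumental variables regression. *Econometrica* 80, 2649–2666.

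Kleibergen, F. and Paap, R. (2006). Generalized reduced rank tests using the singular value decomposition. *Journal of Econometrics* 133, 97–126.

Lam, K. Y. (1968). Construction of some nonsingular bilinear maps. *Boletín de la Sociedad Matemática Mexicana* 13, 88–94.

Milnor, J. (1963). *Morse Theory*. Princeton University Press.

Radon, J. (1922). Lineare Scharen orthogonaler Matrizen. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg* 1, 1–14.

## Appendix A: Proofs of Main Results

**Proof of Lemma 3.1:** Choose orthonormal bases in which $\Pi_0=\operatorname{diag}(D,0)$, with $D$ invertible of size $r_0$. Let $H$ replace the lower right block of $\Pi$ by $\Pi_{22}-\Pi_{21}\Pi_{11}^{-1}\Pi_{12}$. If $r_0=0$, let $H$ be the identity.

Near $\Pi_0$, the map $H$ is a diffeomorphism that fixes $\Pi_0$ and has identity derivative there. It carries the null set onto $\mathcal K=\{\Pi:\operatorname{rank}(\Pi_{22})\le r-r_0\}$. Both sets contain $\Pi_0$, so their nearest points to $\hat\Pi_n$ and $H(\hat\Pi_n)$ lie within $O_p(\tau_n^{-1})$ of $\Pi_0$. On such neighborhoods, $H$ and $H^{-1}$ have Lipschitz constants $1+o_p(1)$ for $\|\cdot\|_{\Omega_0}$. Since $\mathcal K-\Pi_0=\mathcal K$ is a cone,

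$$T_n=(1+o_p(1))\min_{A\in\mathcal K}\|\tau_n\{H(\hat\Pi_n)-\Pi_0\}-A\|^2_{\Omega_0}\xrightarrow{L}\min_{A\in\mathcal K}\|\mathcal M-A\|_{\Omega_0}^2 .$$

Minimizing over the three unrestricted blocks gives (4).

With $N=(m-r_0)(k-r_0)$ and $Z\sim N(0,I_N)$, we may write

$$T=\operatorname{dist}^2(Z,V),\qquad V=\{\Lambda^{-1/2}\operatorname{vec}(R):\operatorname{rank}(R)\le r-r_0\}.\tag{A.1}$$

Here $V$ is a closed symmetric cone. Thus $T$ is the product of $|Z|^2$ and an independent function of $Z/|Z|$, and has no positive atom. ∎

**Proof of Theorem 3.1:** The zero map is odd, so $0\in V$. This settles the case $d\ge N$, and we assume $d<N$.

We compare an $N$-dimensional heat flow with a $d$-dimensional one, and show that a min–max value of their difference is almost nonincreasing in time. Comparison of heat flows in several variables is inspired by Borell (2003). The radial comparison is suggested by the treatment of distance functions in Ambrosio and Soner (1996).

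*Step 1: The two flows.* Fix $t>0$ and $\epsilon>0$. Let $h$ be smooth, even and compactly supported, with $0\le h\le1\{\operatorname{dist}(\cdot,V)>t\}$. Let $g:[0,\infty)\to[0,1]$ be smooth and nondecreasing, zero near 0, and one on $[t,\infty)$. For $s\in[0,1]$, $b\in\mathbf R$ and $Y\sim N(0,I_d)$, define

$$f(x,s)=E[h(x+\sqrt sZ)],\qquad \psi(b,s)=E[g(|be_1+\sqrt sY|)]+\epsilon(b^2+ds).$$

Put $F(a,s)=\psi(|a|,s)$ for $a\in\mathbf R^N$. In this proof, primes denote derivatives in $b$, and $\Delta$ is the Laplacian. Constants $C$ depend only on $N,h,g$ and $\epsilon$. The heat equations are

$$2\partial_sf=\Delta f,\qquad 2\partial_s\psi=\psi''+(d-1)\psi'/b .\tag{A.2}$$

All derivatives of $f$ are bounded. The function $\psi$ is even in $b$, and its $b$-derivatives of each order $\ge2$ are bounded. Thus $F$ is twice continuously differentiable in $a$ with bounded Hessian, $\partial_sF$ is bounded, and $F\ge\epsilon|a|^2$. For $b>0$ we also have

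$$\psi'/b\ge2\epsilon,\qquad|\psi''-\psi'/b|\le Cb^2 .\tag{A.3}$$

The first bound holds because $\chi^2(d,\delta^2)$ increases stochastically in $\delta^2$. The second follows from Taylor's theorem and $\psi'(0,s)=\psi'''(0,s)=0$.

*Step 2: A min–max value.* For $\lambda\ge1$ and $y\in\mathbf R^N$, set

$$\Psi(a)=f(y+a,s)-F(a,s),\qquad U(y,s)=\frac1\lambda\log\int_{\mathbf R^N}e^{\lambda\Psi(a)}\,da .$$

The function $U$ is even and smooth in $y$. Both $U$ and $\nabla U$ are continuously differentiable in $(y,s)$, and $\partial_sU$ is bounded. Since $0\le f\le1$, we have $|U(y,s)-U(0,s)|\le1$. Define

$$W(y,s)=U(y,s)-\tfrac12y^\top By,$$

where $B$ is symmetric with eigenvalues in $(0,\lambda^{-2})$.

We may choose $B$ so that $W(\cdot,s)$ is a Morse function for almost every $s$. To see this, fix $s$. The map $(y,B)\mapsto\nabla U(y,s)-By$ is a submersion where $y\ne0$. By parametric transversality, the nonzero critical points are nondegenerate for almost every $B$. Also $\det(\nabla^2U(0,s)-B)\neq0$ for almost every $B$. The exceptional pairs $(s,B)$ form a $\sigma$-compact set, so Fubini's theorem gives the required $B$.

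Lemma B.1 now applies to

$$\mu(s)=\sup_{\gamma:S^d\to\mathbf R^N\text{ odd}}\ \min_{x\in S^d}W(\gamma(x),s).$$

*Step 3: For almost every $s$, $d\mu/ds\le C/\lambda$.* Let $y$ be the critical point supplied by Lemma B.1. From $W(y,s)\ge W(0,s)$ we get $y^\top By\le2$. Hence

$$|\nabla U(y,s)|^2=|By|^2\le2\lambda^{-2}.$$

There is a subspace $E$ of dimension $N-d$ on which $\nabla^2W(y,s)$ is negative semidefinite. Write $\nabla_E$ and $\Delta_E$ for the gradient and Laplacian along $E$, and $a_E$ for the projection of $a$ on $E$. Then $\Delta_EU(y,s)\le N\lambda^{-2}$.

Let $\langle\cdot\rangle$ denote the average over $a$ under the probability density proportional to $e^{\lambda\Psi(a)}$, with $f$ evaluated at $(y+a,s)$. Differentiation gives

$$\Delta_EU=\langle\Delta_Ef\rangle+\lambda\langle|\nabla_Ef|^2\rangle-\lambda|\nabla_EU|^2 .$$

It follows that

$$\langle\Delta_Ef\rangle+\lambda\langle|\nabla_Ef|^2\rangle\le(N+2)/\lambda .\tag{A.4}$$

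Because $\Delta_Ef$ is bounded, this implies $\langle|\nabla_Ef|^2\rangle\le C/\lambda$.

Next, $e^{\lambda\Psi}$ and its first two derivatives have Gaussian decay in $a$. So $\int\partial_e^2e^{\lambda\Psi}\,da=0$ for each direction $e$, that is,

$$\langle\partial_e^2\Psi\rangle=-\lambda\langle(\partial_e\Psi)^2\rangle .$$

Summing over orthonormal bases of $E^\perp$ and of $E$, and using the bounded Hessian of $\Psi$, we obtain

$$\langle\Delta_{E^\perp}\Psi\rangle\le0,\qquad\langle|\nabla_E\Psi|^2\rangle\le C/\lambda .\tag{A.5}$$

With $b=|a|$, we have $(\psi'/b)\,a_E=\nabla_EF=\nabla_Ef-\nabla_E\Psi$. The first bound in (A.3) therefore gives

$$\langle|a_E|^2\rangle\le C/\lambda .\tag{A.6}$$

For $a\neq0$, the Hessian of $F$ is $(\psi'/b)I_N+(\psi''-\psi'/b)aa^\top/b^2$. Since $\dim E^\perp=d$, (A.2) and (A.3) yield

$$\Delta_{E^\perp}F-2\partial_sF=(\psi'/b-\psi'')\,|a_E|^2/b^2\le C|a_E|^2 .\tag{A.7}$$

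Combining (A.4)–(A.7), we conclude that

$$2\frac{d\mu}{ds}=\langle\Delta f-2\partial_sF\rangle=\langle\Delta_Ef\rangle+\langle\Delta_{E^\perp}\Psi\rangle+\langle\Delta_{E^\perp}F-2\partial_sF\rangle\le\frac C\lambda .$$

*Step 4: The endpoints.* If $y\in V$, then $\operatorname{dist}(y+a,V)\le|a|$, and so $h(y+a)\le g(|a|)$. At $s=0$ this means $\Psi(a)\le-\epsilon|a|^2$. Every odd image of $S^d$ meets $V$, whence

$$\mu(0)\le\frac1\lambda\log\int e^{-\lambda\epsilon|a|^2}da .$$

The right side tends to zero as $\lambda\to\infty$. Since $\mu$ is Lipschitz, Step 3 gives $U(0,1)\le\mu(1)\le\mu(0)+C/\lambda$.

Restricting the integral that defines $U(0,1)$ to small balls around $\theta$ shows that $\liminf_{\lambda\to\infty}U(0,1)\ge f(\theta,1)-F(\theta,1)$. Hence

$$E[h(\theta+Z)]\le E\big[g\big(\big|\,|\theta|e_1+Y\big|\big)\big]+\epsilon(|\theta|^2+d).$$

Let $\epsilon\downarrow0$. Then let $h$ increase to the indicator of the open symmetric set $\{\operatorname{dist}(\cdot,V)>t\}$, and let $g$ decrease to $1_{[t,\infty)}$. As $t>0$ was arbitrary, the theorem follows. ∎

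**Proof of Theorem 3.2:** By the definition of $\ell^*$, the cone $V$ in (A.1) meets every odd image of $S^{\ell^*}$. Theorem 3.1 gives the upper bound in (5).

For the lower bounds, let $L$ be a subspace that attains $\ell$. Use subscripts $L$ and $\perp$ for components in $L$ and $L^\perp$. Let $\Lambda$ be the identity on $L$ and $\epsilon^2$ times the identity on $L^\perp$. Then $T$ has the law of

$$T_\epsilon=\min_{\operatorname{rank}(R)\le r-r_0}\big\{|Z_L-R_L|^2+|Z_\perp-R_\perp/\epsilon|^2\big\}.$$

The feasible set is a closed cone that meets $L$ only at zero. By compactness, $|R_L|\le C|R_\perp|$ on it. Comparison with $R=0$ shows that a minimizer has $|R_\perp|\le2\epsilon|Z|$, and hence $R_L\to0$ as $\epsilon\downarrow0$. Therefore $\liminf_{\epsilon\downarrow0}T_\epsilon\ge|Z_L|^2\sim\chi^2(\ell)$. Both lower bounds follow from Fatou's lemma.

It remains to bound the mean from above. Put $j=N-\ell-1$. If $j\le0$, then $E[T]\le N\le\ell+1$. Otherwise let $S=V\cap S^{N-1}$, and let $G$ be a $j\times N$ matrix of independent standard normals. Gordon (1988, Corollary 1.2) shows that, for any nonempty closed subset $S$ of the sphere,

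$$E\big[\min_{x\in S}|Gx|\big]\ge a_j-E\big[\max_{x\in S}Z^\top x\big],\qquad a_j\equiv E\big[\sqrt{\chi^2(j)}\big]\ge\frac j{\sqrt{j+1}} .$$

The kernel of $G$ has dimension above $\ell$, so it meets $S$ and the left side is zero. Since $V$ is a symmetric cone, $T=|Z|^2-(\max_{x\in S}Z^\top x)^2$. Jensen's inequality gives $E[T]\le N-j^2/(j+1)\le\ell+2$. ∎

**Proof of Theorem 3.3:** Combine (5) with Lemma B.2(i) for $p=k-r_0$. ∎

**Proof of Theorem 3.4:** With $p=k-r_0$, the numbers in (5) are evaluated at $(q+p-1,p,p-1)$. Part (i) follows from Lemma B.2(ii).

For part (ii), let $j$ be the largest power of two that divides $q$. Then $j\le k-1$ and $q/j$ is odd. Take $r_0=k-1-j$ and apply Lemma B.2(iii). ∎

**Proof of Proposition 4.1:** Write $\mathcal G=L(Z)$ with $L$ linear, and let $V=\{x:\det L(x)=0\}$. If $\gamma$ is an odd map on $S^{\rho(p)}$, then so is $L\circ\gamma$. By Lemma B.2(i), the image of $\gamma$ meets $V$.

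For unit $u$ and $v$, the linear functional $x\mapsto u^\top L(x)v$ has norm at most $\omega$. Hence $\sigma_1(L(x))\le\omega|x|$, and Weyl's inequality gives $\sigma_p(\mathcal G)\le\omega\operatorname{dist}(Z,V)$. Theorem 3.1 now yields the bound.

For equality, take $\mathcal G=A(Z)$ with $A$ as in (B.1) below. Then $\omega=\max_{|x|=1}\sigma_1(A(x))=1$, and $\sigma_p^2(\mathcal G)=|Z|^2\sim\chi^2(\rho(p))$. ∎

**Proof of Proposition 4.2:** Suppose $\mathcal M=L(Z)$ with $L$ linear, and put $\phi(z)=\sigma_k(L(z))$. Where this singular value is simple and positive, the differential of $\phi$ is $w\mapsto u^\top L(w)v$. Therefore $K=\phi(Z)^2/|\nabla\phi(Z)|^2$.

For $z=(x,t)\in\mathbf R^{k-1}\times\mathbf R$, take

$$L_\epsilon(z)=\begin{bmatrix}0&x^\top\\ \epsilon^{-2}x&\epsilon^{-1}tI_{k-1}\end{bmatrix}.$$

If $x\ne0$ and $t\ne0$, direct multiplication verifies that

$$L_\epsilon(z)^{-1}=\begin{bmatrix}-\epsilon t/|x|^2&\epsilon^2x^\top/|x|^2\\ x/|x|^2&\epsilon t^{-1}(I_{k-1}-xx^\top/|x|^2)\end{bmatrix}.$$

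The right side extends smoothly to $\epsilon=0$, where it has rank one and largest singular value $1/|x|$. That singular value is simple, and hence smooth in $(\epsilon,z)$ nearby. So $\phi\to|x|$ and $|\nabla\phi|\to1$ as $\epsilon\downarrow0$.

Let $D_\epsilon$ be the event that $\sigma_k(L_\epsilon(Z))$ is simple and positive, $\nabla\phi(Z)\ne0$, and $K>c$. Fatou's lemma gives $\liminf_{\epsilon\downarrow0}P(D_\epsilon)\ge P(\chi^2(k-1)>c)$.

Finally, add independent $N(0,\eta^2)$ noise to each entry, which makes $\Omega_0$ nonsingular. On $D_\epsilon$, the resulting $K$ is continuous at $\eta=0$. A second application of Fatou's lemma completes the proof. ∎

## Appendix B: Auxiliary Lemmas

**Lemma B.1.** *Let $W:\mathbf R^N\times[0,1]\to\mathbf R$ be even and smooth in $y$. Suppose that:*

*(a) $W$ and $\nabla W$ are continuously differentiable in $(y,s)$, and $\partial_sW$ is bounded;*

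*(b) $W(y,s)\to-\infty$ as $|y|\to\infty$, uniformly in $s$;*

*(c) $W(\cdot,s)$ is a Morse function for almost every $s$.*

*Define $\mu(s)=\sup_\gamma\min_xW(\gamma(x),s)$, where $\gamma$ ranges over the odd maps $S^d\to\mathbf R^N$. Then $\mu$ is Lipschitz and $\mu(s)\ge W(0,s)$. For almost every $s$, there is a critical point $y$ of $W(\cdot,s)$ whose Hessian has at most $d$ positive eigenvalues and which satisfies*

$$W(y,s)=\mu(s),\qquad \partial_sW(y,s)=\frac{d\mu}{ds}(s).$$

**Proof:** The Lipschitz property follows from (a), and the zero map gives $\mu(s)\ge W(0,s)$.

Fix $s$ such that $w=W(\cdot,s)$ is Morse, and write $\mu=\mu(s)$. We first find a critical point at level $\mu$ with at most $d$ positive eigenvalues. Suppose there is none.

The origin is critical because $w$ is even. If $w(0)=\mu$, its Hessian would be positive definite on a subspace of dimension $d+1$. A small sphere in that subspace would then contradict the definition of $\mu$. Hence $w(0)<\mu$.

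By (b), each superlevel set is compact and contains finitely many critical points. Choose $\eta>0$ such that $w(0)<\mu-\eta$ and $[\mu-\eta,\mu+\eta]$ contains no critical value other than possibly $\mu$. The function $-w$ descends to the manifold $(\mathbf R^N\setminus\{0\})/\{\pm1\}$. Let $A_-\supset A_+$ be the compact images of $\{w\ge\mu-\eta\}$ and $\{w\ge\mu+\eta\}$ in it.

By Morse theory (Milnor, 1963, §3), $A_-$ deformation retracts onto $A_+$ with one cell attached for each critical point at level $\mu$. The dimension of the cell is the index of $-w$, which is at least $d+1$. Every map from a $d$-dimensional complex into $A_-$ is therefore homotopic in $A_-$ to a map into $A_+$.

Take an odd $\gamma$ with $\min w\circ\gamma>\mu-\eta$. It descends to a map $\mathbf{RP}^d\to A_-$, which we deform into $A_+$. Lift the deformation to a homotopy $\gamma_\tau$ on $S^d$ with $\gamma_0=\gamma$. Then $-\gamma_\tau(-x)$ is another lift with the same initial map. By uniqueness of lifts, each $\gamma_\tau$ is odd. But $\min w\circ\gamma_1\ge\mu+\eta$, a contradiction.

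Now let $s\in(0,1)$ be a Morse time at which $\mu$ is differentiable; almost every $s$ qualifies. Take Morse times $s_i\to s$ with $s_i\ne s$, and critical points $y_i$ as just found. By (b) they are bounded, so we may assume $y_i\to y$. By continuity, $y$ is critical for $W(\cdot,s)$, has at most $d$ positive eigenvalues, and satisfies $W(y,s)=\mu(s)$.

Since $y$ is nondegenerate, expanding $\nabla W(y_i,s_i)=0$ gives $|y_i-y|=O(|s_i-s|)$. Therefore

$$\mu(s_i)-\mu(s)=W(y_i,s_i)-W(y,s)=\partial_sW(y,s)(s_i-s)+o(|s_i-s|),$$

which identifies the derivative. ∎

The last lemma collects classical facts. Part (i) is due to Radon (1922) and Adams (1962); see also Adams, Lax and Phillips (1965). Part (ii) is the Stiefel–Hopf argument. For constructions of the kind in part (iii), see Lam (1968).

**Lemma B.2.** *Let $p,q,j$ be positive integers.*

*(i) $\ell(p,p,p-1)=\ell^*(p,p,p-1)=\rho(p)$.*

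*(ii) If $2^\nu\ge p$ and $2^\nu$ divides $q$, then $\ell^*(q+p-1,p,p-1)\le q$.*

*(iii) If $q/j$ is an odd integer, then $\ell(q+j,j+1,j)\ge q+1$.*

**Proof:** Let $\xi$ be the tautological line bundle over $\mathbf{RP}^d$. The sum $p\xi$ of $p$ copies is $S^d\times\mathbf R^p$ modulo $(x,v)\sim(-x,-v)$. Suppose $\gamma$ is an odd map from $S^d$ into the $p'\times p$ matrices of rank $p$. Then $(x,v)\mapsto\gamma(x)v$ embeds $p\xi$ in the trivial bundle of rank $p'$.

(i) Radon (1922) constructs a linear map $A:\mathbf R^{\rho(p)}\to\mathbf M^{p\times p}$ with

$$A(x)^\top A(x)=|x|^2I_p .\tag{B.1}$$

Hence $\ell\ge\rho(p)$. Adams (1962, Theorem 7.4) proves that $\xi-1$ has order $2^{e(d)}$ in $\widetilde{KO}(\mathbf{RP}^d)$, where

$$e(d)=\#\{1\le i\le d:\ i\equiv0,1,2,4\pmod 8\}.$$

An odd map from $S^d$ into the invertible $p\times p$ matrices makes $p\xi$ trivial, so $2^{e(d)}$ must divide $p$. In the notation of (3), $e(\rho(p))=4a+b+1$, and $2^{4a+b+1}$ does not divide $p$. No such map exists for $d\ge\rho(p)$, and so $\ell^*\le\rho(p)$.

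(ii) If $\ell^*>q$, then over $\mathbf{RP}^q$ the bundle $p\xi$ has a complement of rank $q-1$ in a trivial bundle. The total Stiefel–Whitney class of this complement, in $\mathbf F_2[x]/(x^{q+1})$, is

$$(1+x)^{-p}=(1+x)^{2^\nu-p}\sum_{i\ge0}x^{i2^\nu}.$$

The first factor has degree below $2^\nu$, so the coefficient of $x^q$ is one. This is impossible for a bundle of rank $q-1$.

(iii) Put $\kappa=q/j$. For real polynomials $f$ and $g$ of degrees at most $q$ and $j$, define

$$\Phi(f,g)=\Big(f'g-\kappa fg',\ \int_0^1fg\Big).$$

The terms of degree $q+j-1$ in the first component cancel, leaving $q+j-1$ coefficients. Thus $\Phi$ is a bilinear map $\mathbf R^{q+1}\times\mathbf R^{j+1}\to\mathbf R^{q+j}$.

Suppose $\Phi(f,g)=0$ and $g\ne0$. Then $(f/g^\kappa)'=0$, so $f=\beta g^\kappa$ for a constant $\beta$. It follows that $\beta\int_0^1g^{\kappa+1}=0$. Since $\kappa+1$ is even, $\beta=0$. Hence $\Phi(f,\cdot)$ has rank $j+1$ for every $f\neq0$, and the matrices $\Phi(f,\cdot)$ form the required subspace of dimension $q+1$. ∎
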